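# Cordon: Starvation-Free Execution of Any Planner on One-Way AGV Floors, with Laps Where Segments Hold One Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guard placed below a planner can keep automated guided vehicles on one-way FIFO segments out of deadlock. OpenRing does so for any planner and without unnecessary vetoes. However, it needs two places per segment, and it promises that a given vehicle exits only if arrivals and disturbances stop. We remove both restrictions. Our rule, Cordon, runs on one coordinator in polynomial time and allows segments of any capacity, including one. No ring of full segments forms, and the guard vetoes only events after which the floor cannot be emptied on its current routes. If the head of a segment can always be made ready in bounded time, every wait is bounded, even while arrivals and stops continue.

The rule takes two liberties. It holds some traffic to serve overdue vehicles. It may also insert closed laps into routes if the floor has a *trap*, a single-place segment that is the only common segment of two cycles. Without traps, an overdue vehicle is served by at most $(N+E)L$ consecutive moves, for $N$ places, $E$ entries and routes of at most $L$ moves. On a single cycle, no rule improves the leading constant. Neither liberty can simply be dropped. Every work-conserving order can starve a vehicle, and deciding whether a floor can be emptied on its current routes is NP-complete when one segment has one place and all others have two.

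## I. Introduction

A fleet of automated guided vehicles (AGVs) has to outlast the mistakes of its planner. Lin, Nguyen, Zhang and Kawahara [1] achieve this with OpenRing, which vetoes any move or route change that would close a ring of full segments. Their main result assumes that every internal segment stores at least two AGVs. Under that assumption no ring closes, and each veto is forced on every rule that reroutes only on proposals. Some AGV keeps moving after disturbances end, and the floor empties if arrivals end as well.

Two gaps remain, and [1] names both. The first is storage: with single-place segments, a floor can reach a state in which every possible move closes a ring. The second concerns the individual vehicle: on a working floor arrivals do not end, and traffic can flow past one AGV forever. This leads to three questions.

- **(Q1)** Can a guard with only necessary vetoes run floors with single-place segments?
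- **(Q2)** Can every wait be bounded while arrivals and stops continue?
- **(Q3)** What must a rule be allowed to do in order to achieve this?

We answer them on the counted state of [1]. Vehicle dynamics enter through a bound $D$ on the time until the head of a segment is ready. The contributions are as follows.

- **Any storage (Q1).** On every one-way floor, a polynomial guard admits every state that can be emptied on its current routes. It may admit further states, which the rule resolves by sending AGVs around closed laps. Laps leave the remaining routes intact, and they never occur on floors without traps.
- **A bound on every wait (Q2).** Given $D$, every AGV advances within a polynomial bound after becoming overdue, for any planner and any arrivals. Without traps, and hence on all floors of [1], the bound is $(N+E)LD$. The number of moves behind this bound is asymptotically optimal in the worst case, including its constant.
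- **The price (Q3).** No work-conserving order bounds the wait, so some safe moves must be held. One single-place segment already makes the exact fixed-route guard NP-hard.

Section II reviews earlier work and Section III gives the model. Sections IV and V construct the guard and the laps. Section VI states the main theorem and Section VII its limits. Proofs are in the Appendix.

## II. Related Work

**Table I. Guarantees for vehicles with given routes.**

| Approach | Storage needed | Admits every clearable state | A given vehicle exits |
|---|---|---|---|
| One-step look-ahead [2]–[6] | two places, or restricted unit resources | yes | if arrivals stop |
| Wise states [7] | any, but unit buffers are only crossed | no | if arrivals stop |
| OpenRing [1] | two places | yes | if arrivals and disturbances stop |
| Cordon | one place, with laps if there are traps | yes | with bounded waits, given $D$ |

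*Deadlock avoidance.* One-step look-ahead is exact when all resources have two units [2], [3], and also for certain systems with unit resources [4]–[6]. Our traps are the FIFO counterpart of the second-level deadlocks of Fanti et al. [5] and the center resources of Xing et al. [6]. The idea that look-ahead suffices in their absence is theirs. Oriolo and Russo Russo [7] give a sufficient condition for general capacities when all unit buffers are empty. Roszkowska and Reveliotis [8] study liveness of unit zones with dynamic routing.

*Complexity.* Clearing with fixed routes is NP-hard when unit resources are plentiful [4], [9], even if each lies on at most three routes [10]. Our reduction uses the FIFO order and needs a single unit resource.

*Starvation.* Packet networks prevent livelock by reserving buffers, in amounts that depend on route length [11], [12]. PIBT [13] lets a long-waiting agent pass its priority to the agents that block it. A recent extension routes empty vertices and, given enough of them, brings every agent to its goal in polynomial time [14]. Both choose the agents' paths themselves. We borrow priority inheritance but keep the routes of an arbitrary planner.

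*Pebble motion.* Our laps use known tools. Two pebbles can be swapped at a junction and the preparation then undone [15], [16]. One robot can be steered among movable obstacles, and a move in a strongly connected digraph can be reversed by rotating a cycle [17], [18]. Swaps also resolve deadlock in on-chip networks [19]. What we add is a polynomial set of states that contains all clearable ones, together with a rule that bounds every wait inside that set.

## III. Problem Formulation

### A. Floor and state

The floor is a directed multigraph whose nodes are crossings and whose edges form the set $\mathcal S$ of entry, internal and exit segments. Any segment into a crossing may be followed by any segment out of it. An internal segment $s$ runs from $\mathrm{up}(s)$ to $\mathrm{dn}(s)\ne\mathrm{up}(s)$ and is a FIFO queue with $B_s\ge1$ places. Put
$$B=\max_s B_s,\qquad N=\sum_s B_s .$$
There are $E$ entries, each an unbounded FIFO queue. Exits always have room, and an AGV that moves into one leaves the floor.

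A *state* $z$ lists the queues and the remaining routes. AGV $i$ has $R_i\le L$ moves left on its route. The head of a segment *wishes* the next segment of its route, and a *move* $s\to v$ transfers it there if $v$ has room. As in [1], one coordinator commits moves one at a time and counts each AGV in its target from the commitment on.

A *ring* is a cycle of full segments in which every head wishes the next segment. A state is *safe* if it has no ring, and *clearable* if some sequence of moves empties it. Write $\mathcal Z_{\rm safe}$ and $\mathcal Z_{\rm clr}$ for these sets. Three facts follow from the definitions.

- **(F1)** No move breaks a ring. Hence $\mathcal Z_{\rm clr}\subseteq\mathcal Z_{\rm safe}$.
- **(F2)** Deleting an AGV keeps a safe state safe and a clearable state clearable.
- **(F3)** A ring created by a move contains the target of the move and not its source.

### B. Planner and timing

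The planner proposes routes and crossing orders. It may be adversarial or fall silent. A proposed route ends at the exit of its AGV and has at most $L$ moves. Arrivals are arbitrary, with finitely many in any finite time. Disturbances stop AGVs or delay observations.

A head is *ready* when its move can be committed. We assume a constant $D$ with the following properties.

- **(T1)** If a crossing makes no other commitment meanwhile, any given head in front of it is ready within time $D$.
- **(T2)** Without disturbances, all heads are ready once no commitment has been made for time $D$.

On an undisturbed floor, the constant $D_0$ assumed in [1, Theorem 3] has both properties. Disturbances may continue forever, provided that (T1) holds.

### C. Problem statement

OpenRing applies a move or route change only if the result is safe, and it allows each AGV at most $K$ route changes. A crossing follows the planned order, skipping vetoed heads, until time $T_f$ has passed since its last commitment. After that, or without a planner, it serves the earliest ready head that is not vetoed.

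A veto is *necessary* if the event would lead to a state outside $\mathcal Z_{\rm clr}$. As observed in [1, Theorem 2], a rule that reroutes only on proposals must make every such veto. Otherwise the planner could fall silent, and the floor would never empty.

An AGV *advances* when it proceeds along its route or the number of AGVs ahead of it on its segment falls. We seek a rule that forms no ring, whose guard makes only necessary vetoes, and under which the time between advances is bounded.

## IV. The Guard

### A. Traps

Internal segments that can be reached from one another form a *component*. A route never returns to a component that it has left.

**Definition 1.** A *trap* is a single-place segment that is the only common segment of two directed cycles. A *trap component* is a component that contains a trap.

Cycles may repeat crossings but not segments. Thus a single-place segment $r$ is a trap exactly when two segment-disjoint paths lead from $\mathrm{dn}(r)$ to $\mathrm{up}(r)$, which a flow computation decides. A trap component has at least three places.

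The next lemma extends the alternative-move argument of [1, Lemma 5] by a third case.

**Lemma 1 (End of a chain).** *Let $z$ be safe and $s$ occupied. Following the wishes of the heads from $s$, one reaches a first segment $p$ whose head wishes a segment $v$ with room. One of the following yields a safe state:*

*(a) the move $p\to v$;*

*(b) a move $u\to v$, with $u$ in the component of $v$;*

*(c) swapping the heads of two segments $u,u'$ of that component, both wishing $v$, and then moving $u'\to v$. In this case $v$ is an empty trap.*

**Proposition 1 (Reach of OpenRing).** *(i) Without traps, $\mathcal Z_{\rm clr}=\mathcal Z_{\rm safe}$. (ii) Suppose that a trap lies on a walk from an entry to an exit and that $L\ge3|\mathcal S|$. Then some arrivals and finite stops lead OpenRing, with a silent planner, from the empty floor to a nonempty safe state in which it vetoes every move.*

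### B. Admitted states

The swap in Lemma 1(c) needs a second free place. We must therefore decide which almost full trap components can still release an AGV.

Let $\Gamma$ be a trap component. Replace each segment $s$ by a directed path of $B_s$ *cells*, with an arc from its last cell to the first cell of each following segment of $\Gamma$. This cell graph is strongly connected. Start with the AGVs packed at the downstream ends of their segments. A *slide* takes an AGV to an adjacent empty cell, either forward along an arc or backward against it.

An AGV is *mobile* if slides of the other AGVs allow it to pass forward through the cells of its route, up to the last such cell in $\Gamma$.

**Definition 2.** A trap component is *open* if it has at least two free places, or if it contains a mobile AGV whose deletion leaves it open. Such an AGV is a *key*. A state is *admitted* if it is safe and all its trap components are open. The guard vetoes an event when its result is outside the set $\mathcal Z_{\rm adm}$ of admitted states.

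The recursion has depth at most two. It adds a condition to safety only when an entire trap component has at most one free place.

**Proposition 2 (The guard).** *On every floor,*
$$\mathcal Z_{\rm clr}\subseteq\mathcal Z_{\rm adm}\subseteq\mathcal Z_{\rm safe},$$
*and membership in $\mathcal Z_{\rm adm}$ can be decided in time polynomial in $N$, $|\mathcal S|$ and $L$.*

## V. Execution

A *step* takes one AGV, its *mover*, some number $k\ge1$ of segments along its route and leaves all other remaining routes unchanged. We call $k$ its *length* and use three kinds of step.

1. *Move.* This is an ordinary move, with $k=1$.
2. *Exchange.* This is the operation of Lemma 1(c), with $k=1$. It is available if the component has at least two free places.
3. *Escort.* In a trap component with at most one free place, a key is transferred to the first segment of its route outside the component, which must have room. All other AGVs keep their segments and their order.

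A step is admitted if its result is. Let $g\le N$ be the least integer such that every arc between cells of a trap component lies on a directed cycle of at most $g$ cells. Put
$$H=\begin{cases}1,&\text{if the floor has no trap},\\ 2BNg^2,&\text{otherwise.}\end{cases}\tag{1}$$
A *lap* is a closed walk inserted into a route.

**Lemma 2 (Laps).** *A step of length $k$ can be carried out by at most $kH$ moves, after laps are inserted into routes. The laps lie in one trap component and are computable in polynomial time.*

No AGV reverses or overtakes. Each still drives every segment of its route in the planned order, so a stop planned on the route is still reached.

**Lemma 3 (A step always exists).** *Given an admitted state and an occupied segment $s$, one can find in polynomial time an admitted step that either is the move of the head of $s$ or has its mover on an internal segment. Without traps it is an ordinary move.*

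## VI. Cordon: Serving the Overdue

### A. The rule

Lemma 3 supplies a step for a waiting AGV, but new traffic can replace the AGVs that such steps remove. Cordon therefore remembers the segments on which it has worked and closes them to ordinary traffic from outside. These segments form the *cordon* $\mathcal U$, which is initially empty. The rule has one new parameter, a patience $A>0$.

**Definition 3 (Cordon).**

1. *Overdue AGVs.* An AGV becomes overdue when time $A$ has passed since its arrival or its last advance. It stays overdue until it advances. If a nonempty floor has no admitted move, no overdue AGV and no pinned step, one AGV is declared overdue at once. Overdue AGVs are listed in the order in which they became overdue.
2. *Service.* Whenever the list is nonempty and no step is pinned, apply Lemma 3 to the segment of the first AGV and *pin* the resulting step. Add the segment of its mover to $\mathcal U$ if it is internal; for an exchange, add both $u$ and $u'$. Write all laps of the step into the routes at once. Commit its moves in order, each as soon as its head is ready. The crossing of the next such move commits nothing else.
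3. *Ordinary events.* Other moves and route changes are handled as in OpenRing, with the guard of Definition 2 and two restrictions:
   - No ordinary move enters $\mathcal U$ from outside, and no proposal changes the route of an AGV in $\mathcal U$.
   - No ordinary event involves an entry or internal segment used by the pinned step, or makes that step inadmissible.
4. *Release.* Set $\mathcal U=\emptyset$ whenever no AGV is overdue and no step is pinned.

Arrivals always join their entry. Ordinary events commute with the pinned step, since they involve other segments. The guard, the list and the cordon therefore treat a step as a single event, applied when its last move is committed. In particular, driving a lap does not count as an advance.

### B. Guarantees

**Theorem 1 (Main theorem).** *Let $B_s\ge1$ for all internal segments, let (T1) and (T2) hold, and start from any admitted state. For every planner and every sequence of arrivals, Cordon has the following properties.*

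*(i) Safety. No ring ever forms, even during laps.*

*(ii) Least intervention. Every veto of the guard is necessary.*

*(iii) Bounded wait. After its arrival and after each advance, an AGV still on the floor advances again within*
$$W=A+(N+E)\,L\,H\,D.\tag{2}$$
*It exits within $BL(K+1)W$ of becoming the head of its entry.*

*(iv) Progress. Without disturbances, a nonempty floor makes a commitment in every interval of length $T_f+D$.*

*(v) Routes. Apart from accepted proposals, routes change only by laps inside trap components. Each test of the guard and each step is computed in time polynomial in $N$, $|\mathcal S|$ and $L$.*

The reason for (iii) is that the cordon holds a finite amount of work. A segment brings at most $B_sL$ remaining moves when it joins, and ordinary traffic adds none. Every pinned step that starts inside the cordon uses some up. The proof counts moves, so every AGV also exits under stops of unbounded length, provided that each pinned move is eventually committed.

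On a floor without traps, $\mathcal Z_{\rm adm}=\mathcal Z_{\rm safe}$ and $H=1$. Cordon then coincides with OpenRing until an AGV becomes overdue. In particular, it keeps every plan that OpenRing executes with waits shorter than $A$. Theorem 1 thus retains the safety, least-intervention, progress and clearing guarantees of [1], extends them to all capacities, and adds (iii).

Part (ii) concerns the guard. We do not claim that each temporary hold in Definition 3 is necessary.

## VII. The Price of the Guarantee

One might hope to bound the wait by a fair choice among safe moves. Call an order *work-conserving* if no crossing idles while one of its ready heads has a move with a safe result.

**Proposition 3 (Some traffic must be held).** *There is a floor with three internal segments, each with two places, on which the following holds. Under the guard of OpenRing, fixed routes and any work-conserving order, suitable arrivals and stops keep one AGV waiting forever. Each AGV is stopped at most once, for at most six moves of the others.*

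The waiting AGV never has a safe move, so giving it priority at its crossing does not help.

**Proposition 4 (Tightness).** *Let $3\le L\le M$. Let the floor be one cycle of $M$ segments with $B$ places each, with one entry and an exit at every crossing. There is a clearable state in which, under every rule that avoids deadlock, at least $(N-1)(L-2)$ moves precede the first move of the AGV at the entry. Each of them after the first uses the place freed by the one before. This holds even if the rule may reroute.*

On this floor Cordon serves an overdue AGV with at most $(N+1)L$ pinned moves. The ratio of the two counts tends to one as $L$ grows.

Finally, one might try to avoid laps by admitting exactly the clearable states.

**Theorem 2 (One single place makes clearing hard).** *Deciding whether a safe state is clearable is NP-complete. This holds even if the floor has two crossings, one internal segment has one place, all others have two, and each route has at most four internal segments and repeats none. Unless $\mathrm P=\mathrm{NP}$, no polynomial guard admits exactly the clearable results, even on runs that start from the empty floor.*

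Thus, unless $\mathrm P=\mathrm{NP}$, a polynomial guard with only necessary vetoes must admit some states that cannot be emptied on their current routes. A rule that survives the loss of the planner must then change routes on its own.

## VIII. Discussion

*Scope.* The results concern the counted state under one coordinator. Keeping vehicle bodies apart is the task of the execution contract of [1], and we take its timing as an assumption. We report no experiments and do not bound the throughput lost while a cordon stands.

*What remains open.* With traps, the factor $H$ is polynomial but coarse, and we have no matching lower bound. The reduction of Theorem 2 uses crossings of high degree, so it does not settle the case of a grid with one trap. An asynchronous version of the rule is also open.

## IX. Conclusion

Execution under an arbitrary planner does not require two places per segment, and a guarantee for each vehicle does not require arrivals to end. Closed laps resolve traps, and a temporary cordon bounds every wait when heads become ready in bounded time. On floors without traps no lap is used, and the worst-case number of moves needed to serve a vehicle is asymptotically optimal.

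## Appendix: Proofs

### A. The guard

*Proof of Lemma 1.* If $p$ did not exist, the chain would stay among full segments and repeat one, which would give a ring.

Suppose that $p\to v$ creates a ring. By (F3), this ring consists of $v$ and a nonempty chain $C$ of segments that are full in $z$. Let $u$ be the last segment of $C$. Its head wishes $v$, and it lies in the component of $v$. If $u\to v$ has a safe result, (b) holds.

Otherwise $u\to v$ creates a ring consisting of $v$ and a chain $C'$ of segments that are full in $z$. By (F3), its last segment $u'$ differs from $u$. The chains $C$ and $C'$ are disjoint. Indeed, from a common segment both would follow the same wishes up to $v$, which would give $u=u'$.

In particular, the two chains have different first segments, so the head of $v$ depends on which move was made. Hence $v$ is empty in $z$. One move fills it, so $B_v=1$, and the two rings show that $v$ is a trap.

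Now swap the heads of $u$ and $u'$. Both wish $v$, so the state stays safe. After the move $u'\to v$, the former head of $u$ is in $v$ and wishes the first segment of $C'$. That chain ends at $u'$, which now has room. By (F3) the result is safe. ∎

*Proof of Proposition 1.* (i) By Lemma 1, every nonempty safe state has a move with a safe result. Each move lowers $\sum_iR_i$, so the floor can be emptied. The reverse inclusion is (F1).

(ii) We generalize the example of [1, Proposition 2(d)]. Let cycles $C_1,C_2$ share only the trap $r$. Take a shortest walk from an entry to $C_1\cup C_2$, and say that it ends on $C_1$. Extend it along $C_1$ to $r$, and call the result $\pi$.

We fill $C_2\setminus\{r\}$, then the part of $C_1$ off $\pi$, and then the rest of $C_1\setminus\{r\}$. Each part is filled from its downstream end backward. AGVs arrive one at a time, and each is stopped when it reaches its place.

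An AGV of the first two parts follows $\pi$ and then goes once around its own cycle. An AGV of the third part follows $\pi$. Every route then continues from $r$ into the other cycle and on to an exit. Such a route needs at most $3|\mathcal S|$ moves.

No move in this process creates a ring. A travelling AGV is alone on its segment and wishes a segment with room. Once it is in place, the chain from its segment ends at the empty segment $r$. So OpenRing commits all these moves.

When the stops end, only the two heads in front of $r$ have room to move. Either move turns the other cycle into a ring. ∎

*Proof of Proposition 2.* Let $z$ be clearable, and hence safe. We show that a trap component $\Gamma$ with $f$ free places is open, by downward induction on $f$. For $f\ge2$ this is the definition.

Otherwise, delete all AGVs outside $\Gamma$. By (F2) a clearing sequence exists. Let $i$ be the first AGV to leave $\Gamma$ in it. The earlier moves can be realized by forward slides, repacking after each move, and they bring $i$ to the last cell of its route in $\Gamma$. So $i$ is mobile. Deleting $i$ from $z$ leaves a clearable state with $f+1$ free places in $\Gamma$, which is open by induction. Hence $i$ is a key.

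For the running time, mobility need be tested only when $f\le1$. If $f=0$, no slide is possible, so a mobile AGV must already be in its last cell. If $f=1$, an AGV in cell $x$ can proceed to the next cell $y$ exactly when the empty cell is connected to $y$ in the undirected cell graph without $x$. Afterwards the empty cell is $x$, whatever slides were used. One graph search per cell of the route therefore decides mobility. The recursion examines at most $N^2$ pairs of AGVs. ∎

### B. Execution

The following fact is from [17], [18]. We include its short proof.

**Lemma 4 (Backward slides).** *In a trap component, the effect of a backward slide can be produced by fewer than $g^2$ forward slides.*

*Proof.* Suppose that an AGV is to go from $y$ to $x$ against the arc $x\to y$. Choose a directed cycle of $m\le g$ cells through this arc, and consider the desired placement, in which $y$ is empty.

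Advance each AGV on the cycle by one cell, starting with the one at $x$ and proceeding upstream. This sweep rotates the placement by one cell, so $m$ sweeps restore it. The very first slide produces the given placement. The remaining slides, fewer than $m^2$, lead from it to the desired one. ∎

*Proof of Lemma 2.* An ordinary move needs no lap. A forward slide within a segment changes no queue, and a forward slide between segments takes a head into a segment with room. By Lemma 4 it suffices to realize each of the other steps with at most $2kBN$ slides.

*Exchange.* Let $i,i'$ be the two heads and $a,a'$ their cells. Identify the empty trap $v$ with its cell. Take a shortest directed path $w_0,\dots,w_d$ from $\{a,a',v\}$ to an empty cell other than $v$. The cells $w_1,\dots,w_d$ avoid $\{a,a',v\}$, so $1\le d\le N-3$. Shift the AGVs on $w_1,\dots,w_{d-1}$ forward, which empties $w=w_1$.

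- If $w_0=v$, slide $i$ along $a,v,w$, then $i'$ along $a',v,a$, and then $i$ along $w,v,a'$.
- Otherwise, $w$ is the first cell of a segment leaving $\mathrm{up}(v)$, so it is adjacent to both $a$ and $a'$. Slide $i$ to $w$, then $i'$ along $a',v,a$, and then $i$ to $a'$.

Undo the shift and make the final move into $v$. This takes at most $2(d-1)+7\le2N$ slides.

*Escort.* The route of the key has $k$ segments in the component, so the key must advance by $t\le kB-1$ cells. If there is no free place, then $t=0$. Otherwise, before each slide of the key, bring the empty cell in front of it along a simple path that avoids the key. Mobility guarantees such a path, and it takes at most $N-2$ slides.

Then move the key out of the component and undo the slides of the other AGVs in reverse order. This is legal, because erasing the key from a legal sequence leaves a legal sequence. The total is at most $t(2N-3)+1\le2kBN$.

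In both steps, every AGV other than the mover ends on a segment with the same downstream crossing as at the start. Its walk is therefore closed. The same holds for the mover of an exchange before its final move. Whenever Lemma 4 carries the key of an escort around a cycle, the key returns to its cell. Hence all additions to routes are laps. ∎

*Proof of Lemma 3.* Take the first case of Lemma 1 that applies to $s$. Its mover is as required and its result is safe. Without traps it is an admitted move.

In general it can fail in two ways: an exchange may lack a second free place, or a trap component may not be open afterwards. In both cases some trap component has at most two free places in $z$. Since it has at least three places, it is occupied.

We may then choose an occupied component $\Gamma$ from which no other occupied component can be reached. An AGV that leaves $\Gamma$ enters an exit or an empty component. It forms no ring there, since a ring needs two occupied segments of one component. If that component has a trap, at least two of its places remain free.

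If $\Gamma$ is a trap component with at most one free place, escort a key. On $\Gamma$ this acts as a deletion, so the result is safe by (F2). The component stays open by the definition of a key.

Otherwise, apply Lemma 1 to an occupied segment of $\Gamma$. The mover lies in $\Gamma$, so the number of free places in $\Gamma$ does not fall. If $\Gamma$ has a trap, this number is at least two. An exchange is then available, and $\Gamma$ stays open. ∎

### C. Cordon

*Proof of Theorem 1.* (i) Regard steps as single events. Ordinary events pass the guard, arrivals do not affect admission, and a pinned step stays admitted until it is complete. So the state is always admitted, and Lemma 3 always applies.

Now consider the actual queues in the middle of a step, with its laps written into the routes. The remaining moves of the step follow those routes and lead to an admitted state. By (F1), a ring present now would still be present then. So there is none.

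(ii) This is the first inclusion of Proposition 2.

(iii) Let $j$ be overdue at time $t_0$, and let $t_1\le\infty$ be the time of its next advance. Throughout $[t_0,t_1)$ some step is pinned and $\mathcal U$ only grows. We bound the total length of these steps, including one already pinned at $t_0$. Put
$$\Theta=\sum_{i\text{ on a segment of }\mathcal U}R_i\ \ge0,$$
where $R_i$ does not count laps.

- *Growth of the cordon.* Each segment contributes at most $B_sL$, either at $t_0$ or when it joins. These contributions total at most $NL$.
- *Ordinary events and arrivals.* They bring no AGV into $\mathcal U$ and change no route there. So they do not raise $\Theta$.
- *Steps from an entry.* Such a step, if pinned from $t_0$ on, serves an AGV on that entry that is listed no later than $j$. That AGV has been overdue since $t_0$. One move from the entry advances all AGVs on it, and any that become overdue again are listed after $j$. Hence there is at most one such step per entry, counting also a step pinned before $t_0$. It has length one and raises $\Theta$ by at most $L-1$.
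- *All other steps.* The mover starts in $\mathcal U$, and the other head in an exchange stays in $\mathcal U$. So a step of length $k$ lowers $\Theta$ by at least $k$.

The lengths therefore total at most
$$NL+E(L-1)+E=(N+E)L .$$
By Lemma 2 and (T1), a step of length $k$ takes time at most $kHD$. Thus $t_1-t_0\le(N+E)LHD$, which gives (2).

An AGV receives at most $K+1$ routes, so it is a mover at most $L(K+1)$ times. Between two such times, the number of AGVs ahead of it starts below $B$ and never rises. It therefore exits after at most $BL(K+1)$ advances from the head of its entry.

(iv) Suppose that no commitment is made for time $\max\{T_f,D\}$. Then all heads are ready by (T2), and all orders have expired. If a step is pinned, its next move is committed. Otherwise no AGV is overdue and $\mathcal U$ is empty. Some move is then admitted, by item 1 of Definition 3, and its crossing commits a move.

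(v) This follows from Proposition 2 and Lemmas 2 and 3. ∎

### D. Price of the guarantee

*Proof of Proposition 3.* Take crossings $c,d$, each with an entry and an exit. Let $v$ run from $c$ to $d$, and let $a,b$ run from $d$ to $c$. AGV $j$ waits at the entry of $c$ and wishes $v$. Consider the following situation, which arrivals and stops can create.

- Segment $v$ holds only $X$, which is stopped and has the remaining route $(a,\text{exit})$.
- Segment $a$ holds $Y$, with route $(v,b,\text{exit})$, followed by an AGV that exits next.
- Segment $b$ holds only AGVs that exit next.

The move of $j$ would close the ring $v,a$. A work-conserving order must move $Y$ into $v$ and empty $b$.

Now let two AGVs arrive at $d$, with routes $(b,v,a,\text{exit})$ and $(b,\text{exit})$. Both must be let into $b$, because the chain $b,v,a$ ends at a segment with room. At most six moves have occurred so far.

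Release $X$, and stop $Y$ when $X$ has moved into $a$. This is the initial situation with $a$ and $b$ interchanged, so the process repeats. At every moment either $v$ is full or the move of $j$ would close a ring. ∎

*Proof of Proposition 4.* Put $N-1$ AGVs on the cycle and one at the entry, all with $R_i=L$. The state is safe, so it is clearable by Proposition 1(i). Since $L\le M$, no AGV has a shorter way to its exit.

Suppose that the AGV at the entry moves before any AGV on the cycle has made $L-1$ moves. Then the cycle is full and no AGV is in front of its exit. This is a deadlock whatever the routes are.

Until some AGV has made $L-1$ moves, the cycle therefore has one free place, which each move uses and passes on. Divide the segments into cells. With one empty cell, the AGVs slide forward in a fixed cyclic order, so their numbers of slides differ by at most one. An AGV that has made $L-1$ moves has made at least $(L-2)B+1$ slides. Every other AGV has then made at least $(L-2)B$ slides, and hence at least $L-2$ moves. ∎

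*Proof of Theorem 2.* A clearing sequence has $\sum_iR_i$ moves, so the problem is in NP. We reduce from 3-SAT with $m$ clauses, each on three distinct variables.

*The floor.* Take crossings $c,d$, each with an entry and an exit, and a single-place segment $r$ from $c$ to $d$. All further segments have two places.

Let $n=2m+1$. For each literal $\lambda$, positive or negative, create a *petal* of segments $q^\lambda_1,\dots,q^\lambda_n$. Those of odd index run from $d$ to $c$, and those of even index run from $c$ to $d$.

For clause $j$, with literals $\lambda_1,\lambda_2,\lambda_3$, create a segment $\ell_0$ from $d$ to $c$. Designate three *literal segments* and their *twins*:
$$\ell_1=q^{\lambda_1}_{2j+1},\qquad \ell_2=q^{\lambda_2}_{2j},\qquad \ell_3=q^{\lambda_3}_{2j+1},$$
$$\ell_1'=q^{\neg\lambda_1}_{2j},\qquad \ell_2'=q^{\neg\lambda_2}_{2j+1},\qquad \ell_3'=q^{\neg\lambda_3}_{2j}.$$
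All designated segments are distinct and have index at least two. A literal segment and its twin run in opposite directions.

*The state.* Segment $r$ is empty. Every other internal segment holds two AGVs, which we call its *front* and its *rear* throughout. The routes are as follows.

- In each petal, the front of $q_k$ goes to $q_{k+1}$ for $k<n$. The front of $q_n$ goes through $r$ to $q_1$.
- Let $\alpha(\ell)$ be the front that enters the literal segment $\ell$ in this way. In each clause, $\alpha(\ell_1)$ continues to $\ell_2$, $\alpha(\ell_2)$ continues to $\ell_3$, and $\alpha(\ell_3)$ continues through $r$ to $\ell_0$.
- The front of $\ell_0$ goes through $r$ to $\ell_1$.
- The rear of each literal segment goes to its twin, and the rear of the twin goes to the literal segment.

Every AGV exits after the listed moves, if it has any. All chains end at $r$, so the state is safe.

*A satisfying assignment gives a clearing sequence.* Treat the variables one by one. First *turn* the petal of the false literal. That is, move the front of $q_n$ into $r$, move the other fronts in order of decreasing index, and move the AGV in $r$ into $q_1$.

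Then turn the petal of the true literal, with one addition. Suppose that the front of a designated segment $s$ has just left, and let $s'$ be its partner on the false petal. Move the rear of $s'$ into $s$, move the rear of $s$ into $s'$, and let the rear of $s'$ exit. This leaves $s$ empty for the next front.

After all variables are treated, $r$ is empty and each literal segment $\ell$ has head $\alpha(\ell)$. The literal segments of true literals have room.

In each clause, the heads of $\ell_0,\ell_1,\ell_2,\ell_3$ are now bound for the next of these segments in cyclic order, two of them through $r$. Start with a head bound for a true literal and proceed backward around the clause. All four reach their targets. After this has been done for every clause, only exits remain.

*A clearing sequence gives a satisfying assignment.* Fix a clearing sequence. By (F1), it never forms a ring. Let $I_\lambda$ be the interval from the move of the front of $q^\lambda_n$ into $r$ to its move out of $r$. These intervals are disjoint, and no other AGV enters or leaves $r$ during one of them.

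Nothing enters a petal segment before its front has left. So the fronts of a petal first move in order of decreasing index, and all have moved before the front of $q_n$ enters $q_1$. Thus every front of petal $\lambda$ makes its first move during $I_\lambda$. Call $\lambda$ false if $I_\lambda$ precedes $I_{\neg\lambda}$. This defines an assignment.

Let $\ell$ be a literal segment of a false literal $\lambda$. Let $\ell'$ be its twin and put $J=I_{\neg\lambda}$. Exactly three AGVs enter $\ell$: the AGV $\alpha=\alpha(\ell)$, the rear $\beta$ of $\ell'$, and an AGV $\gamma$ from the preceding segment of the clause. We claim:

$$\text{either }\alpha\text{ leaves }\ell\text{ before }\gamma\text{ enters it, or both moves occur during }J.\tag{3}$$

The rear of $\ell$ cannot leave before $J$ begins, because $\ell'$ is full until then. Since $\alpha$ enters during $I_\lambda$, it is the first AGV to enter $\ell$. No other AGV enters before $J$.

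During $J$, the front of $\ell'$ leaves, and the front of the preceding petal segment then enters $\ell'$. Suppose that $\beta$ is still in $\ell'$ at this second move. The rear of $\ell$ cannot have entered $\ell'$, since it would be behind $\beta$ and would have filled the segment. So after this move $\ell$ and $\ell'$ are both full, with their rears at the head, and they form a ring. This is impossible. Hence $\beta$ enters $\ell$ during $J$.

If $\gamma$ enters after $\beta$, then $\alpha$ must have left to make room. If $\gamma$ enters before $\beta$, it does so during $J$. In that case $\alpha$ leaves after the rear of $\ell$ and before $\beta$ enters, and so also during $J$. This proves (3).

Suppose now that all three literals of a clause are false. Let $t_0$ be the time at which the front of $\ell_0$ enters $\ell_1$. For $k=1,2,3$, let $t_k$ be the time at which $\alpha(\ell_k)$ leaves $\ell_k$. By (3), either $t_k<t_{k-1}$, or both times lie in one interval $I_\mu$.

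The moves at $t_0$ and $t_3$ leave and enter $r$, respectively, so they lie in no such interval. Hence $t_1<t_0$ and $t_3<t_2$. If $t_2<t_1$, then $t_3<t_1$. If instead $t_1$ and $t_2$ lie in one interval, then $t_3$ precedes that interval, and again $t_3<t_1$. In both cases $t_3<t_0$.

So $\alpha(\ell_3)$ enters $r$ before the front of $\ell_0$ leaves $r$. Since $r$ has one place, it does so before that front enters $r$. At this moment $\ell_0$ is still full, and $r$ and $\ell_0$ form a ring. This contradiction shows that every clause has a true literal.

*The guard.* The constructed state is reached from the empty floor by letting its AGVs in one at a time, each through the entry at the upstream end of its segment. If the state is clearable, then by (F2) so is the result of each of these moves. If it is not, the last move leads outside $\mathcal Z_{\rm clr}$. An exact guard therefore accepts all these moves if and only if the formula is satisfiable. ∎

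## References

[1] Z. Lin, A.-T. Nguyen, H. Zhang, and Y. Kawahara, "OpenRing: Deadlock-free execution of any planner on AGV floors with one-way lanes," arXiv:2611.27127, 2026.

[2] J. Błażewicz, D. P. Bovet, J. Brzeziński, G. Gambosi, and M. Talamo, "Optimal centralized algorithms for store-and-forward deadlock avoidance," *IEEE Trans. Comput.*, 1994.

[3] S. A. Reveliotis, M. A. Lawley, and P. M. Ferreira, "Polynomial-complexity deadlock avoidance policies for sequential resource allocation systems," *IEEE Trans. Autom. Control*, 1997.

[4] M. Lawley and S. Reveliotis, "Deadlock avoidance for sequential resource allocation systems: Hard and easy cases," *Int. J. Flexible Manuf. Syst.*, 2001.

[5] M. P. Fanti, B. Maione, S. Mascolo, and B. Turchiano, "Event-based feedback control for deadlock avoidance in flexible production systems," *IEEE Trans. Robot. Autom.*, 1997.

[6] K. Xing, F. Tian, X. Yang, and B. Hu, "Polynomial-complexity deadlock avoidance policies for automated manufacturing systems," *Acta Automatica Sinica*, vol. 33, no. 8, 2007.

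[7] G. Oriolo and A. Russo Russo, "Avoiding deadlocks via weak deadlock sets," arXiv:2410.05175, 2024.

[8] E. Roszkowska and S. A. Reveliotis, "On the liveness of guidepath-based, zone-controlled dynamically routed, closed traffic systems," *IEEE Trans. Autom. Control*, 2008.

[9] C. Arbib, G. F. Italiano, and A. Panconesi, "Predicting deadlock in store-and-forward networks," *Networks*, 1990.

[10] M. Abrahamsen, T. Geft, D. Halperin, and B. Ugav, "Coordination of multiple robots along given paths with bounded junction complexity," in *Proc. AAMAS*, 2023.

[11] S. Toueg, "Deadlock- and livelock-free packet switching networks," in *Proc. STOC*, 1980.

[12] M. Karol, S. J. Golestani, and D. Lee, "Prevention of deadlocks and livelocks in lossless backpressured packet networks," *IEEE/ACM Trans. Netw.*, 2003.

[13] K. Okumura, M. Machida, X. Défago, and Y. Tamura, "Priority inheritance with backtracking for iterative multi-agent path finding," *Artif. Intell.*, 2022.

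[14] "Lifelong reachability in multi-agent path finding for all maps through empty vertex routing," arXiv:2612.44327.

[15] D. Kornhauser, G. Miller, and P. Spirakis, "Coordinating pebble motion on graphs, the diameter of permutation groups, and applications," in *Proc. FOCS*, 1984.

[16] R. Luna and K. E. Bekris, "Push and swap: Fast cooperative path-finding with completeness guarantees," in *Proc. IJCAI*, 2011.

[17] Z. Wu and S. Grumbach, "Feasibility of motion planning on acyclic and strongly connected directed graphs," arXiv:0904.1920, 2009.

[18] B. Nebel, "The small solution hypothesis for MAPF on strongly connected directed graphs is true," arXiv:2210.04590, 2022.

[19] M. Parasar, N. Enright Jerger, P. V. Gratz, J. San Miguel, and T. Krishna, "SWAP: Synchronized weaving of adjacent packets for network deadlock resolution," in *Proc. MICRO*, 2019.
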